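# EXTREMA OF THE EIGENVECTOR ERROR IN PRECONDITIONED INVERSE ITERATION WITH VARIABLE PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The geometric theory of preconditioned inverse iteration uses only a bound $\gamma<1$ on the energy norm of the error propagation matrix. It therefore allows a new preconditioner in every step. We determine how far the iterates can then move away from the wanted eigenvector. For a symmetric positive definite matrix with $n\ge3$ different eigenvalues, the sine of the energy angle to the lowest eigenspace grows at most by the factor $(1-\gamma^2)^{-(n-2)/2}$, whatever the spectral gaps are. This constant is best possible for every $n$ and $\gamma$. Up to a factor $\pi/2$, its reciprocal is the largest initial angle which guarantees convergence to the smallest eigenvalue for all such matrices.

Failure also occurs with a single symmetric preconditioner which is applied once in some steps and twice in others. For every $0<\gamma<1$ we construct examples of this kind which miss the smallest eigenvalue from an arbitrarily small initial angle, although they converge to it if either number of sweeps is used throughout. All examples have tightly clustered eigenvalues, and their dimension grows as the angle shrinks.

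## 1. INTRODUCTION

Large eigenvalue problems from elliptic differential equations are often solved with the help of an approximate inverse, for instance a multigrid cycle. Let $A$ be symmetric and positive definite with the different eigenvalues $\lambda_1<\dots<\lambda_n$, and let $\lambda(x)=(x,Ax)/(x,x)$. Preconditioned inverse iteration (PINVIT) computes

$$x_{k+1}=x_k-B_k^{-1}\bigl(Ax_k-\lambda(x_k)x_k\bigr). \tag{1.1}$$

Throughout the paper the preconditioners satisfy

$$\|I-B_k^{-1}A\|_A\le\gamma,\qquad 0<\gamma<1. \tag{1.2}$$

Neymeyr [6] showed that the possible results of one step fill a ball around the result of exact inverse iteration, and he located the maximum of the Rayleigh quotient on this ball. Sharp eigenvalue estimates follow [7, 5, 2]. They are proved one step at a time, so they hold whether or not $B_k$ depends on $k$.

Less is known about the eigenvector. Let $\theta_k\in[0,\pi/2]$ be the angle, in the inner product induced by $A$, between $x_k$ and the eigenspace of $\lambda_1$. Exact inverse iteration never increases this angle and converges to $\lambda_1$ whenever $\theta_0<\pi/2$. For PINVIT the angle can increase [6, 7], and it is estimated through the Rayleigh quotient. This gives

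$$\sin^2\theta_k\le\frac{\lambda_2}{\lambda_2-\lambda_1}\,\sin^2\theta_0, \tag{1.3}$$

which says nothing in the limit $\lambda_2\to\lambda_1$. We ask how much of the behavior of inverse iteration can be recovered from (1.2) without a gap.

The answer is the estimate

$$\sin\theta_k\le(1-\gamma^2)^{-(n-2)/2}\sin\theta_0, \tag{1.4}$$

whose constant is optimal for each $n\ge3$ and each $\gamma$. Let $\Theta_n(\gamma)$ be the largest angle such that $\theta_0<\Theta_n(\gamma)$ implies $\lambda(x_k)\to\lambda_1$ for all matrices with $n$ different eigenvalues and all sequences satisfying (1.2). We prove

$$\arcsin\bigl((1-\gamma^2)^{(n-2)/2}\bigr)\ \le\ \Theta_n(\gamma)\ \le\ \frac\pi2\,(1-\gamma^2)^{(n-2)/2}. \tag{1.5}$$

Hence no theory based on the ball alone can bound the growth of the angle independently of both the gap and the dimension. We also show that this limitation persists when the only freedom is to apply one fixed preconditioner once or twice.

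These are worst-case results for particular initial vectors. By (1.3), large growth requires $\lambda_2$ to be very close to $\lambda_1$, and we do not suggest that it is typical of mesh problems. For such problems we prove a version of (1.4) which counts only the eigenvalues in a cluster at $\lambda_1$ and depends on the gap behind that cluster.

The closest earlier result on angles known to us is due to Alimisis, Kressner, Shao and Vandereycken [1]. For a variant of PINVIT with a *fixed* symmetric preconditioner, they prove convergence under an angle condition which involves neither the gap nor the dimension. Our examples rule out such a condition for (1.1) with variable preconditioners. Yserentant [9] admits arbitrary relative errors in each step, but assumes $\lambda(x_0)<\lambda_2$. For linear systems, Knyazev and Lashuk [4] showed that variable preconditioning can slow conjugate gradients down to the rate of steepest descent. In our examples it changes the limit.

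Section 2 recalls the ball of iterates. Section 3 proves (1.4) by enclosing all possible iterates in a sequence of cones. Section 4 constructs the extremal examples, and Section 5 treats one or two sweeps of a single preconditioner. Two auxiliary lemmas are proved in Appendix A.

## 2. THE BALL OF ITERATES

As in [6], we represent $x$ by its coefficient vector $c$ in an $A$-orthonormal basis of eigenvectors. Then $\|x\|_A$ is the Euclidean norm $|c|$. We write $c_i$ for the part of $c$ belonging to $\lambda_i$, so that $\cos\theta=|c_1|/|c|$.

Let $D$ be the diagonal matrix which acts on $c_i$ by the factor $d_i=1-\lambda_1/\lambda_i$. Thus $0=d_1<\dots<d_n<1$, and every such $D$ arises from the matrix $A=(I-D)^{-1}$. We put

$$\nu=\sqrt{1-\gamma^2},\qquad \varepsilon(c)=\frac{(c,Dc)}{(c,c)}=1-\frac{\lambda_1}{\lambda(x)},\qquad r(c)=(D-\varepsilon(c))c.$$

Then

$$|r(c)|=\min_{\sigma\in\mathbf R}|(D-\sigma)c|,\qquad d_2\sin^2\theta\le\varepsilon(c)\le\sin^2\theta. \tag{2.1}$$

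Let $E$ represent $I-B^{-1}A$ in this basis, and let $T=I-E$. Condition (1.2) reads $\|E\|\le\gamma$. The symmetric matrices $E$ with this property correspond to the symmetric positive definite preconditioners satisfying (1.2).

Positive scaling of an iterate has no effect on angles or Rayleigh quotients. After multiplication by $1-\varepsilon$, where $\varepsilon=\varepsilon(c)$, one step of (1.1) has the three equivalent forms

$$c'=(1-\varepsilon)c-Tr(c)=(I-D)c+Er(c)=(I-TD-\varepsilon E)c. \tag{2.2}$$

**Lemma 2.1** ([6, Lemmas 2.2–2.4]). *The vectors (2.2) with $\|E\|\le\gamma$ fill the ball with center $(I-D)c$ and radius $\gamma|r(c)|$. Every point of the ball is obtained with a symmetric $E$.*

The next lemma is also known in substance, see [5, 9]. Together with (2.1) it gives (1.3).

**Lemma 2.2.** *For $c\neq0$ one has $c'\ne0$ and $\varepsilon(c')\le\varepsilon(c)$. If $\sup_k\theta_k<\pi/2$, then $\lambda(x_k)\to\lambda_1$.*

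*Proof.* Let $\mu=1-\varepsilon$, $r=r(c)$ and $v=Tr$. Since $D-\varepsilon\le\mu I$,

$$(c',(D-\varepsilon)c')\le-2\mu(r,v)+\mu|v|^2=\mu\bigl(|v-r|^2-|r|^2\bigr)\le-\mu\nu^2|r|^2.$$

Hence $c'\ne0$ if $r\ne0$, while $c'=\mu c$ if $r=0$. From $|c'|\le2|c|$ and $|r|\ge\varepsilon|c_1|$ we obtain

$$\varepsilon(c)-\varepsilon(c')\ge\tfrac14\mu\nu^2\varepsilon^2\cos^2\theta .$$

As $\mu\ge1-d_n>0$, the remaining assertions follow. □

## 3. AN UPPER BOUND FOR THE ANGLE

### 3.1. Enclosing cones

Fix a shift $0<\sigma<d_2$ and let $\delta_i=(d_i-\sigma)/(1-\sigma)$, so that

$$\delta_1<0<\delta_2<\dots<\delta_n<1.$$

We divide (2.2) by $1-\sigma$. By (2.1), the rescaled step satisfies

$$c_i'=(1-\delta_i)c_i+u_i,\qquad |u|^2\le\gamma^2\sum_i\delta_i^2|c_i|^2. \tag{3.1}$$

For weights $X_1<0<X_2,\dots,X_n$ define the cone

$$\mathcal C(X)=\Bigl\{c:\ \sum_i|c_i|^2/X_i\le0\Bigr\}.$$

The following lemma adapts to these cones the propagation of enclosing ellipsoids used in state estimation [8].

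**Lemma 3.1.** *Let $Y=\max_i\delta_iX_i$ and*

$$X_i'=(1-\delta_i)X_i+\gamma^2Y. \tag{3.2}$$

*If $X_1'<0$, then every step (3.1) maps $\mathcal C(X)$ into $\mathcal C(X')$.*

*Proof.* Put $\omega=\gamma^2Y>0$. For vectors $y,u$ and a real number $P$ with $P(P+\omega)>0$,

$$\frac{|y|^2}{P}+\frac{|u|^2}{\omega}-\frac{|y+u|^2}{P+\omega}=\frac{|\omega y-Pu|^2}{\omega P(P+\omega)}\ge0 .$$

We apply this with $y=(1-\delta_i)c_i$ and $P=(1-\delta_i)X_i$, and sum over $i$:

$$\sum_i\frac{|c_i'|^2}{X_i'}\le\sum_i(1-\delta_i)\frac{|c_i|^2}{X_i}+\frac{|u|^2}{\omega}.$$

For every $i$, including $i=1$, we have $0<\delta_iX_i\le Y$. Therefore

$$\frac{|u|^2}{\omega}\le\sum_i\frac{\delta_i^2|c_i|^2}{Y}\le\sum_i\delta_i\frac{|c_i|^2}{X_i}.$$

Together these give $\sum_i|c_i'|^2/X_i'\le\sum_i|c_i|^2/X_i$. □

### 3.2. The estimate

The recursion (3.2) no longer involves the preconditioners. We shall see that the index attaining its maximum moves down the spectrum and never returns. Each eigenvalue can therefore widen the cone only once.

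**Theorem 3.2.** *Let $3\le p\le n$ and*

$$R_p=\frac{1-\lambda_2/\lambda_n}{1-\lambda_2/\lambda_p},\qquad G_p=\frac{1-\gamma^2+\gamma^2R_p}{(1-\gamma^2)^{p-2}}.$$

*For all preconditioners satisfying (1.2), symmetric or not, and all $k$,*

$$\sin^2\theta_k\le G_p\sin^2\theta_0. \tag{3.3}$$

*If the right-hand side is less than 1, then $\lambda(x_k)\to\lambda_1$.*

*Proof.* Let $s=\sin^2\theta_0$ and $a=G_ps$. We may assume $0<a<1$, and we choose $\sigma=ad_2$. Start (3.2) with

$$X_1=s-1,\qquad X_2=\dots=X_n=s,$$

so that the initial vector lies in $\mathcal C(X)$. Denote the quantities in step $k$ by $X^{(k)}$ and $Y^{(k)}$, and put

$$S_k=s+\gamma^2\sum_{j<k}Y^{(j)}.$$

By induction, $0<X_i^{(k)}\le S_k$ for $i\ge2$. Call the smallest index attaining $Y^{(k)}$ the *leading index* of step $k$. Let $k_*\le\infty$ be the first step whose leading index is 1 or 2.

We first show that $S_k\le a$ for $k\le k_*$. For $i\ge2$, Equation (3.2) gives

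$$\delta_iX_i'=(1-\delta_i)\delta_iX_i+\gamma^2\delta_iY\le(1-\nu^2\delta_i)Y, \tag{3.4}$$

with equality if $i$ is leading. The right-hand side decreases strictly in $i$. Hence the leading index does not increase before step $k_*$.

Consider a group of indices $\{l,\dots,m\}\subset\{3,\dots,n\}$. The steps before $k_*$ whose leading index lies in this group are consecutive. If $k$ is the first of them, then $Y^{(k)}\le\delta_mS_k$. From one of them to the next, $Y$ is multiplied by at most $1-\nu^2\delta_l$, by (3.4). Summing the geometric series shows that these steps together multiply $S$ by at most

$$1+\frac{\gamma^2}{\nu^2}\,\frac{\delta_m}{\delta_l}.$$

We use the groups $\{p,\dots,n\},\{p-1\},\dots,\{3\}$. Each of the $p-3$ singletons contributes $\nu^{-2}$. For the first group,

$$\frac{\delta_n}{\delta_p}=\frac{d_n-\sigma}{d_p-\sigma}\le\frac{d_n-d_2}{d_p-d_2}=R_p .$$

The product of all factors is at most $G_p$. Thus $S_k\le a$ for $k\le k_*$.

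Since $1-\delta_1>1$, induction now gives $X_1^{(k)}\le S_k-1\le a-1<0$ for $k\le k_*$. By Lemma 3.1 the $k$-th iterate $c$ lies in $\mathcal C(X^{(k)})$. Hence

$$\frac1a\sum_{i\ge2}|c_i|^2\le\sum_{i\ge2}\frac{|c_i|^2}{X_i}\le\frac{|c_1|^2}{|X_1|}\le\frac{|c_1|^2}{1-a},$$

which is (3.3) for $k\le k_*$.

Suppose that $k_*$ is finite. In this step the choice of $\sigma$ gives

$$\delta_2X_2\le\frac{d_2(1-a)a}{1-\sigma}\le\delta_1X_1 .$$

So $Y=\delta_1X_1$, and the iterate satisfies

$$\sum_{i\ge2}\delta_i|c_i|^2\le Y\sum_{i\ge2}\frac{|c_i|^2}{X_i}\le Y\frac{|c_1|^2}{|X_1|}=-\delta_1|c_1|^2 .$$

This means $\varepsilon(c)\le\sigma=ad_2$. By Lemma 2.2 the same holds for all later iterates, and (2.1) gives $\sin^2\theta_k\le a$ for $k\ge k_*$. Convergence follows from Lemma 2.2. □

The choice $p=n$ gives (1.4). For smaller $p$ one can use $R_p\le\lambda_p/(\lambda_p-\lambda_2)$. The resulting estimate is independent of the dimension, of the largest eigenvalue and of the gap $\lambda_2-\lambda_1$.

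## 4. SHARPNESS OF THE ESTIMATE

### 4.1. A three-dimensional analysis

We begin with a multiple smallest eigenvalue. While an error component decays, the preconditioners can turn the iterate within the lowest eigenspace. On the unit sphere, the iterate loses latitude and gains longitude in the fixed ratio $\nu:\gamma$.

**Lemma 4.1.** *Let $e_1,w,b$ be orthonormal with $De_1=Dw=0$ and $Db=db$, where $0<d\le\nu/2$. Put*

$$c(\psi,\chi)=\cos\psi\,(\cos\chi\,e_1+\sin\chi\,w)+\sin\psi\,b. \tag{4.1}$$

*For $0<\psi<\pi/2$ there is a sequence of PINVIT iterates in the span of $e_1,w,b$ which starts at $c(\psi,\chi)$ and whose directions converge to $c(0,\chi+\gamma\psi/\nu)$.*

*Proof.* The center $(I-D)c$ of the ball has the direction $c(\hat\psi,\chi)$, where $\tan\hat\psi=(1-d)\tan\psi$. With $\Delta=\psi-\hat\psi>0$ we have $|r(c)|=|(I-D)c|\sin\Delta$. The ball therefore meets every ray whose angle with its center is at most $\gamma\sin\Delta$. Moreover,

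$$\sin\Delta=\frac d{1-d}\cos\psi\,\sin\hat\psi\le\nu\sin\hat\psi .$$

Define

$$\psi'=\hat\psi+\gamma^2\Delta=\psi-\nu^2\Delta,\qquad \chi'=\chi+\gamma\nu\Delta .$$

The metric of the sphere is $\mathrm d\psi^2+\cos^2\psi\,\mathrm d\chi^2$. The coordinate segment from $(\hat\psi,\chi)$ to $(\psi',\chi')$ thus has length at most

$$\gamma\Delta\sqrt{\gamma^2+\nu^2\cos^2\hat\psi}=\gamma\Delta\sqrt{1-\nu^2\sin^2\hat\psi}\le\gamma\Delta\cos\Delta\le\gamma\sin\Delta .$$

By Lemma 2.1, a positive multiple of $c(\psi',\chi')$ is a possible next iterate.

We repeat this step. The latitudes are positive and decreasing, so $\Delta\to0$, which forces $\psi\to0$. The quantity $\chi+\gamma\psi/\nu$ is the same in every step. □

### 4.2. Passing the error down the spectrum

We now use Lemma 4.1 once for each of $\lambda_n,\dots,\lambda_3$. The eigenvalues are placed on widely separated scales. While one of them is treated, all smaller ones behave like a single multiple eigenvalue. The resulting accumulation resembles the growth in the inverse of Kahan's triangular matrix [3].

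**Theorem 4.2.** *Let $n\ge3$, $0<\alpha\le\pi/2$ and $\eta>0$. There are a matrix $A\in\mathbf R^{n\times n}$ with simple eigenvalues and $\lambda_n/\lambda_1<1+\eta$, symmetric positive definite preconditioners satisfying (1.2), an initial vector and an index $k$ such that*

$$\theta_0\le(1+\eta)\,\nu^{n-2}\alpha,\qquad\theta_k=\alpha .$$

*Proof.* We identify $\mathbf R^l$ with the span of the unit vectors $e_1,\dots,e_l$. For $l\ge3$, consider the vectors $y\in\mathbf R^l$ whose direction has the form (4.1) with

$$b=e_l,\qquad w\in\operatorname{span}(e_2,\dots,e_{l-1}),\qquad 0<\psi<\pi/2,\qquad 0<\chi<\pi.$$

They form an open set. On it, $\Phi_l(y)=c(0,\chi+\gamma\psi/\nu)\in\mathbf R^{l-1}$ is continuous.

Choose $\beta_2<\pi$ with $\alpha<\beta_2\le(1+\eta)\alpha$, and let $v_2=\cos\beta_2\,e_1+\sin\beta_2\,e_2$. Given $v_{l-1}=\cos\beta_{l-1}\,e_1+\sin\beta_{l-1}\,w$, define $v_l$ by (4.1) with

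$$b=e_l,\qquad\psi=\gamma\nu\beta_{l-1},\qquad\chi=\nu^2\beta_{l-1}.$$

Then $\Phi_l(v_l)=v_{l-1}$. The angle $\beta_l$ between $v_l$ and $e_1$ is positive and at most the length of the coordinate segment from $(0,0)$ to $(\psi,\chi)$. So

$$\beta_l\le\sqrt{\psi^2+\chi^2}=\nu\beta_{l-1},\qquad\text{and hence}\qquad\beta_n\le\nu^{n-2}\beta_2 .$$

We prove the following statement for $l=n,n-1,\dots,2$.

$(H_l)$ *For every neighborhood of $v_l$ in $\mathbf R^n$ there are diagonal entries*

$$0=d_1=\dots=d_l<d_{l+1}<\dots<d_n<\eta/(1+\eta)$$

*and finitely many steps (2.2), with symmetric $E$ and $\|E\|\le\gamma$, which lead from $v_n$ to a vector with direction in this neighborhood.*

For $l=n$ no step is needed. Assume $(H_l)$ with $l\ge3$, and let $U$ be an open neighborhood of $v_{l-1}$. Write the last iterate given by $(H_l)$ as $y+z$, with $y\in\mathbf R^l$ and $z\perp\mathbf R^l$. We can arrange that $\Phi_l(y)\in U$.

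Keep the matrices $E$ of these steps and raise $d_l$ to a small positive value. The last iterate depends continuously on $d_l$, so $\Phi_l(y)\in U$ remains true. We also require $d_l\le\nu/2$, $d_l<\eta/(1+\eta)$ and, if $l<n$, $2d_l<d_{l+1}$.

Continue by moving $y$ as in Lemma 4.1 and replacing $z$ by $(I-D)z$. These steps stay in the ball of Lemma 2.1, because (2.1) implies $|r(y+z)|\ge|r(y)|$. In each of them

$$|y'|\ge(1-2d_l)|y|,\qquad |z'|\le(1-d_{l+1})|z|,$$

where $z=0$ if $l=n$. Hence $|z|/|y|\to0$, and the direction enters $U$ after finitely many steps. This proves $(H_{l-1})$.

By $(H_2)$ we can reach a vector whose angle with $e_1$, measured in $[0,\pi]$, exceeds $\alpha$. This remains true when $d_2$ is raised slightly, which makes all eigenvalues simple.

Finally, keep $D$ and the matrices $E$, and move the initial vector along the arc from $e_1$ to $v_n$. The final angle varies continuously from 0 to a value above $\alpha$. It therefore equals $\alpha$ for some initial vector on the arc. □

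**Corollary 4.3.** *For every $n\ge3$ and $0<\gamma<1$, the constant in (1.4) is the smallest one valid for all matrices with $n$ different eigenvalues, and (1.5) holds. Both statements remain true if only symmetric positive definite preconditioners are admitted.*

*Proof.* For the first statement let $\alpha,\eta\to0$ in Theorem 4.2. The lower bound in (1.5) is Theorem 3.2 with $p=n$. For the upper bound take $\alpha=\pi/2$ and continue after step $k$ with $B=A$. The iterates then stay orthogonal to $e_1$, so their Rayleigh quotients are at least $\lambda_2$. Now let $\eta\to0$. □

For example, with $\gamma=0.2$ and $n=1000$ the angle $\Theta_n(\gamma)$ lies between $1.4\cdot10^{-9}$ and $2.3\cdot10^{-9}$. The matrices of Theorem 4.2 have condition numbers arbitrarily close to 1, so the same growth occurs for Euclidean angles.

The extremal behavior differs from that of the Rayleigh quotient in two ways. First, the poorest step for the Rayleigh quotient is inverse iteration with a nonnegative shift [6, Theorem 4.10], and such a step never increases the angle. Second, the sharp eigenvalue estimate is already attained in $\mathbf R^2$. The constant in (1.4) increases strictly with $n$, so no reduction to a fixed small dimension is possible for the angle.

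## 5. ONE OR TWO SWEEPS OF A SINGLE PRECONDITIONER

Section 4 chooses a new point of the ball in each step. We now fix one symmetric positive definite $B$ such that the spectrum of $I-B^{-1}A$ lies in $[0,\gamma]$. In step $k$ we apply $m_k\in\{1,2\}$ sweeps of the associated linear iteration to $A\hat x=\lambda(x_k)x_k$, starting from $x_k$. This is (1.1) with

$$I-B_k^{-1}A=(I-B^{-1}A)^{m_k}. \tag{5.1}$$

### 5.1. A constant number of sweeps

For comparison we record that the angle is stable for a fixed preconditioner. The idea of measuring it in the inner product of the preconditioner is taken from [1].

**Lemma 5.1.** *Let $\lambda_1$ be simple, let all $B_k$ equal one symmetric positive definite matrix satisfying (1.2), and let $\kappa=(1+\gamma)/(1-\gamma)$. There is an angle $\theta_*>0$, depending only on $\gamma$, such that $\theta_0\le\theta_*$ implies $\sin\theta_k\le\kappa\sin\theta_0$ for all $k$ and $\lambda(x_k)\to\lambda_1$.*

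*Proof.* Write the step as $c'=c-T\rho$ with $\rho=r(c)/(1-\varepsilon)$, and put $t=\varepsilon/(1-\varepsilon)$. Then $(c,\rho)=0$ and $(e_1,\rho)=-tc_1$. From $D^2\le D$ we get $|\rho|^2\le t|c|^2$.

Let $P=T^{-1}$, and let $\beta e_1$ be the $P$-orthogonal projection of $c$ onto the span of $e_1$. Then $|\beta-c_1|\le\sqrt\kappa\,|c|\sin\theta$. We have $\|c'\|_P\ge\|c\|_P$ and

$$\begin{aligned}\|c'-\beta e_1\|_P^2-\|c-\beta e_1\|_P^2&=(\rho,T\rho)-2t\beta c_1\\&\le t|c|^2\bigl(1+\gamma-2\cos\theta\,(\cos\theta-\sqrt\kappa\sin\theta)\bigr).\end{aligned}$$

The last bracket is negative on an interval $0\le\theta\le\bar\theta$, where $0<\bar\theta<\pi/2$ depends only on $\gamma$. On this interval the $P$-angle does not increase. The sines of the two angles differ at most by the factor $\sqrt\kappa$. With $\kappa\sin\theta_*=\sin\bar\theta$, the assertions follow by induction and from Lemma 2.2. □

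### 5.2. A variable number of sweeps

**Theorem 5.2.** *Let $0<\gamma<1$, and consider iterations of the form (5.1) with a simple smallest eigenvalue.*

(a) *There is a $q=q(\gamma)>1$ such that, for every sufficiently large $n$, some such iteration in $\mathbf R^n$ has $\sin\theta_k>q^n\sin\theta_0>0$ for some $k$.*

(b) *For every $\vartheta>0$ there is such an iteration, in a dimension depending on $\vartheta$ and $\gamma$, with $\theta_0<\vartheta$ and $\lambda(x_k)\ge\lambda_2$ for all $k$. With the same $A$, $B$ and $x_0$, both $m_k\equiv1$ and $m_k\equiv2$ give $\lambda(x_k)\to\lambda_1$.*

*Proof.* (a) Take $D$, $E$, $T_m=I-E^m$ and the stages $(m_j,t_j)$ from Lemma A.1, with $L$ odd and $n\in\{L+1,L+2\}$. In (2.2) use the matrices $0\oplus hD$ and $0\oplus E$, where $1/h$ is a large integer. If $n=L+2$, add one decoupled coordinate with a larger eigenvalue and initial value zero.

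For $c=(1,z)$ the first coefficient remains 1, and

$$z'=(I-hT_mD)z+O(|z|^3).$$

In stage $j$ perform $t_j/h$ steps with $m_j$ sweeps. As $h\to0$, the product of the linear parts tends to the product in Lemma A.1, whose norm exceeds $q^n$. Fix a small $h$, and then take a sufficiently small initial $z$ in a maximizing direction.

(b) Let $0<\eta\le1/4$ with $3\eta\le\min(\vartheta,\theta_*)$, and choose $s>0$ with $e^{-\gamma^2s}<\eta^2$. Take $\hat D$, $\hat E$, $z^{(0)}$ and $m_0,\dots,m_{K-1}$ from Lemma A.2, and put $m_k=1$ for $k\ge K$. With

$$b=(\cos\eta,\sin\eta)^T,\qquad b^\perp=(-\sin\eta,\cos\eta)^T,$$

define, for $g\ge0$ and $|\tau|\le\eta$,

$$D=\operatorname{diag}(0,g)\oplus\hat D,\qquad E=\gamma bb^T\oplus\hat E,\qquad c^{(0)}=(b+\tau b^\perp,\ z^{(0)}).$$

The angle between $c^{(0)}$ and $e_1$ is at most $(1+\sqrt2)\eta<3\eta$. Write $c^{(k)}=(w^{(k)},z^{(k)})$ and $\varepsilon_k=\varepsilon(c^{(k)})$. The two blocks interact only through $\varepsilon_k$. The second block will keep the Rayleigh quotient above $\lambda_1$ long enough to turn the first.

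Let $g=0$ at first. The last form of (2.2) gives

$$w^{(k)}=\prod_{j<k}(1-\gamma^{m_j}\varepsilon_j)\,b+\tau b^\perp,\qquad |w^{(k)}|^2\le2 .$$

Suppose that $\sum_{k<K}\varepsilon_k\le s$. By Lemma A.2 there is then a $k$ with

$$\varepsilon_k=\frac{(z^{(k)},\hat Dz^{(k)})}{|w^{(k)}|^2+|z^{(k)}|^2}\ge\frac{(z^{(k)},\hat Dz^{(k)})}3>\varepsilon_k,$$

which is impossible. So the sum exceeds $s$, and the coefficient of $b$ in $w^{(K)}$ lies between 0 and $\eta^2$. Since $\eta\le\tan\eta<1$, the first two coefficients in step $K$ satisfy

$$c_1<0<c_2\quad\text{for }\tau=\eta,\qquad c_2<0<c_1\quad\text{for }\tau=-\eta. \tag{5.2}$$

By continuity, (5.2) also holds for some $g>0$ which is smaller than all entries of $\hat D$. We fix this $g$. Then $\lambda_1$ is simple and $d_2=g$.

We claim that for $\tau=\pm\eta$ the sign of $c_1$ does not change after step $K$. With $T=I-E$ and $\mu=1-\varepsilon$, the later steps read

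$$\begin{aligned}c_1'&=(\mu+\varepsilon T_{11})c_1+(\varepsilon-g)T_{12}c_2,\\ c_2'&=\varepsilon T_{12}c_1+(\mu+(\varepsilon-g)T_{22})c_2 .\end{aligned}$$

Here $T_{12}<0<T_{11},T_{22}$. The signs in (5.2) are therefore preserved as long as $\varepsilon\ge g$.

Once $\varepsilon<g$, this inequality persists. Each vector $\mu c-tTr(c)$ with $0<t\le1$ results from a step with $\|I-tT\|<1$. By Lemma 2.2, $\varepsilon<g$ holds on the whole segment from $\mu c$ to $c'$. By (2.1) the first coefficient cannot vanish on this segment. This proves the claim.

Consequently, for each $k\ge K$ there is a $\tau$ with $c_1^{(k)}=0$. The compact sets

$$\{\tau\in[-\eta,\eta]:\ \varepsilon_k\ge g\}$$

are thus nonempty, and by Lemma 2.2 they decrease with $k$. For a $\tau$ in their intersection, $\lambda(x_k)\ge\lambda_2$ for all $k$. The statement on constant $m_k$ follows from Lemma 5.1. □

Theorem 5.2 is qualitative. The base $q$ obtained from our proof is below $1+2\cdot10^{-6}$, and we have not estimated the dimension needed in part (b).

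## 6. CONCLUSION

Under the constraint (1.2), each eigenvalue beyond the second can enlarge the eigenvector error by the factor $(1-\gamma^2)^{-1/2}$, and the product of these factors is the exact worst case. An angle estimate derived from the ball of iterates must therefore depend on the spectrum, for instance through a gap, through the number of eigenvalues, or through both as in Theorem 3.2. The uniform stability known for a fixed preconditioner is lost as soon as some steps may be made more accurate by a second sweep.

The exact value of $\Theta_n(\gamma)$ within the bounds (1.5) and the best growth rate for two preconditioners remain open.

## APPENDIX A. SWITCHING BETWEEN TWO INNER PRODUCTS

We prove the two lemmas used in Theorem 5.2. For a symmetric matrix $E$ we write $T_m=I-E^m$. The first lemma rests on the classical fact that a bounded harmonic function can have an unbounded conjugate [10].

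**Lemma A.1.** *For $0<\gamma<1$ there is a $q>1$ with the following property. For every sufficiently large odd $L$ there are a symmetric $E\in\mathbf R^{L\times L}$ with $0\le E\le\gamma I$, a diagonal $D$ with $0<D<I$, and stages $(m_j,t_j)\in\{1,2\}\times\mathbf N$ such that*

$$\bigl\|\exp(-t_{L-1}T_{m_{L-1}}D)\cdots\exp(-t_1T_{m_1}D)\bigr\|>q^{L+2}.$$

*Proof.* Identify $\mathbf R^L$ with the real power series in $\zeta$ modulo $\zeta^L$. Let

$$\xi=\frac{\ln(1+\gamma)}\pi,\qquad f(\zeta)=\exp(\xi\arctan\zeta),$$

and let $F$ be multiplication by $f$. The function $\arctan$ maps the unit disc conformally onto the strip of numbers with real part between $-\pi/4$ and $\pi/4$. Parseval's identity therefore gives $\|F^{\pm1}\|\le e^{\xi\pi/4}$. Put

$$P_1=e^{\xi\pi/2}F^{-T}F^{-1},\qquad P_2=I,\qquad E=P_1-I,\qquad G=I-E^2 .$$

Then $0\le E\le\gamma I$, the matrix $E$ is selfadjoint in the $G$-inner product, and

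$$GT_m^{-1}=P_m,\qquad m=1,2. \tag{A.1}$$

Let $V_j$ be the space of series divisible by $\zeta^j$. Put $m_j=1$ for odd $j$ and $m_j=2$ for even $j$. Let $\Pi_j$ be the $P_{m_j}$-orthogonal projector onto $V_j$. Since $FV_j=V_j$, this projector acts on $V_{j-1}$ by subtracting a multiple of $\zeta^{j-1}f$ if $j$ is odd, and a multiple of $\zeta^{j-1}$ if $j$ is even. Hence

$$y:=\Pi_{L-1}\cdots\Pi_1\,1=1-af-b\in V_{L-1},$$

with an even polynomial $a$ and an odd polynomial $b$, both of degree less than $L-1$.

The even part of $f$ is $f_e=\cosh(\xi\arctan\zeta)$, and the even part of $y$ is $f_e\,(1/f_e-a)$. Since $L-1$ is even and $f_e(0)=1$, it follows that $y=\alpha_{L-1}\zeta^{L-1}$, where $\alpha_j$ denotes the $j$-th Taylor coefficient of $1/f_e$.

The zeros of $f_e$ nearest to the origin are the simple zeros $\pm i/q_0$, where $q_0=\coth(\pi/(2\xi))>1$. As a function of $\zeta^2$, the function $1/f_e$ thus has exactly one pole of least modulus, and this pole is simple. So $|\alpha_j|q_0^{-j}$ has a positive limit along the even $j$. Fix $1<q<q_0$. For large odd $L$,

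$$\|\Pi_{L-1}\cdots\Pi_1\|_G\ge\nu|\alpha_{L-1}|>q^{L+2}.$$

Now pass to a $G$-orthonormal basis whose last $L-j$ vectors span $V_j$ for every $j$. In this basis $E$ is symmetric. Suppose that exactly the first $j$ entries of a diagonal matrix $D\ge0$ are positive. Then $T_{m_j}D$ has kernel $V_j$ and is selfadjoint and semidefinite in the inner product of $T_{m_j}^{-1}$. By (A.1), $\exp(-tT_{m_j}D)\to\Pi_j$ as $t\to\infty$.

Starting from $D=0$, choose $D_{11},t_1,D_{22},t_2,\dots,t_{L-1},D_{LL}$ in this order. Take each new entry so small that it barely changes the product built so far, and then take the next duration large. In this way the product of the exponentials approximates $\Pi_{L-1}\cdots\Pi_1$ as closely as we wish. □

The second lemma makes this growth insensitive to the nonlinear term in (2.2). It uses many small copies of the system, which become active one after another.

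**Lemma A.2.** *Let $0<\gamma<1$, $0<\eta\le1/4$ and $s>0$. There are a diagonal $\hat D$ with $0<\hat D<I$, a symmetric $\hat E$ with $0\le\hat E\le\gamma I$, a vector $z^{(0)}$ with $|z^{(0)}|=\eta$, and numbers $m_0,\dots,m_{K-1}\in\{1,2\}$ with the following property. Whenever $0\le\varepsilon_k\le1$ and $\sum_{k<K}\varepsilon_k\le s$, the vectors*

$$z^{(k+1)}=\bigl(I-(I-\hat E^{m_k})\hat D-\varepsilon_k\hat E^{m_k}\bigr)z^{(k)}$$

*satisfy $|z^{(k)}|\le1$ for all $k\le K$, and $(z^{(k)},\hat Dz^{(k)})>3\varepsilon_k$ for some $k<K$.*

*Proof.* Apply Lemma A.1 with $\gamma'=\min(\gamma,1/2,1/(5s))$ in place of $\gamma$, and append a stage $(1,t_L)$. Let $y(t)$ solve $\dot y=-T_{m_j}Dy$ during stage $j$, and let $t_*=\sum_jt_j$. Define the semidefinite matrix $W$ by

$$(y(0),Wy(0))=\int_0^{t_*}(y,Dy)\,\mathrm dt .$$

In the last stage $\frac{\mathrm d}{\mathrm dt}(y,T_1^{-1}y)=-2(y,Dy)$, and $y$ decays to zero. For a large integer $t_L$, this stage therefore contributes at least a third of the squared norm of its initial value. By Lemma A.1 we can fix $L$ and $t_L$ with

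$$\|W\|>15s/\eta^2.$$

Let $v$ be a unit eigenvector of $W$ for the eigenvalue $\|W\|$. Then $|y-v|\le1/2$ implies $(y,Wy)\ge\|W\|/4$.

For $1/h\in\mathbf N$, define a *phase of step size $h$* to consist of $t_j/h$ steps

$$y'=(I-hT_{m_j}D-\varepsilon_kE^{m_j})y \tag{A.2}$$

for each of $j=1,\dots,L$. If all $\varepsilon_k$ vanish, this is Euler's method for $y(t)$. The terms containing $\varepsilon_k$ change each partial product of the step matrices by at most $e^{t_*}(\exp(\sum\varepsilon_k)-1)$. Hence there is a number $0<h_0<1$ such that

$$\sum_{\text{phase}}(y,hDy)\ge\|W\|/5 \tag{A.3}$$

whenever $h\le h_0$, the sum of the $\varepsilon_k$ over the phase is at most $h_0$, and the phase starts within distance $1/2$ of $v$.

Let $d>0$ be the smallest entry of $D$. The matrix in (A.2) is selfadjoint in the inner product of $T_{m_j}^{-1}$, and its spectrum lies in $[-1/2,\,1-hd/2]$. So any $l$ consecutive steps with the same number of sweeps multiply the Euclidean norm by at most

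$$2(1-hd/2)^l. \tag{A.4}$$

Choose an integer $N\ge\max(s/h_0,\,4^{L+2})$ and put

$$\hat D=\bigoplus_{i=1}^Nh_iD,\qquad\hat E=\bigoplus_{i=1}^NE,\qquad z^{(0)}=\frac\eta{\sqrt N}(v,\dots,v).$$

The sequence $(m_k)$ runs through $N$ phases, with step sizes $h_1,\dots,h_N\le h_0$. We choose these successively, so small that

1. $h_i$ times the number of steps before phase $i$ is at most $1/5$;
2. every complete stage of phase $i$ multiplies the norm of each block $i'<i$ by at most $2^{-L-1}$.

The second condition can be met because of (A.4), since each stage has at least $1/h_i$ steps.

Measure the blocks in units of $\eta/\sqrt N$. Before phase $i$, the step matrices of block $i$ differ from $I$ by at most $h_i+\gamma'\varepsilon_k$. This block thus stays within $e^{2/5}-1<1/2$ of $v$. By (A.4) its norm is at most $2^{L+1}$ during phase $i$, and at most $2^{L+2}$ during the following stage. By condition 2 and (A.4), it is at most 2 from then on. At any time, therefore, at most two blocks have norm above 2, and

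$$|z^{(k)}|^2\le\frac{\eta^2}N\bigl(4N+2\cdot4^{L+2}\bigr)\le6\eta^2<1 .$$

Finally, in at least one of the $N$ phases the sum of the $\varepsilon_k$ is at most $s/N\le h_0$. We apply (A.3) to the block belonging to this phase:

$$\sum_{\text{phase}}(z^{(k)},\hat Dz^{(k)})\ge\frac{\eta^2\|W\|}{5N}>\frac{3s}N\ge3\sum_{\text{phase}}\varepsilon_k .$$

The required inequality therefore holds in some step of that phase. □
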